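# A Short Proof of the Learning Bound for Class Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iyer, Nath and Sarawagi bounded the error of a kernel estimator of class ratios trained on set-labeled data. We give a short, self-contained analysis of this estimator. One orthogonal projection reduces the error to two sums of independent vectors, and one elementary lemma controls both. The published theorem needs a correction, because its confidence term is too small when the failure probability is $\delta\le10^{-6}$. Our bound implies the corrected theorem for every $\delta$, and the theorem exactly as printed for every $\delta\ge10^{-3}$. It also removes the explicit dependence on the number of training sets, and its confidence factor is asymptotically optimal.

## 1. INTRODUCTION

Class ratio estimation asks what share of an unlabeled population belongs to each class. With election returns or medical records, the training data may reveal only the label proportions of a few large sets. Iyer, Nath and Sarawagi [6] proposed an estimator for this setting, and their main theorem bounds its error with probability $1-\delta$.

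Their proof has three lemmas. It bounds the error in the matrix of label proportions, converts the parameter error into a gap between objective values by an argument from [5], and then bounds that gap. A deviation theorem for mean embeddings, quoted from [10], is applied $2M+1$ times, where $M$ is the number of training sets.

Neither the matrix errors nor the objective gap is needed. Only the action of the empirical matrices on one fixed vector matters. This paper makes the following contributions.

1. We prove a learning bound from one projection and one lemma, applied twice. The lemma is proved in full from Jensen's inequality, Markov's inequality and Hoeffding's lemma for a real variable with two values.
2. We show that the theorem of [6] cannot be proved literally for all $\delta$, because one of its constants is too small by a factor of two.
3. We recover the theorem for all $\delta$ with that constant repaired. We recover it without any repair for $\delta\ge10^{-3}$, and for all $\delta$ under a condition on the number and sizes of the sets.

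Section 2 states and proves the bound. Section 3, which the proof does not use, gives the counterexamples. Sections 4 and 5 contain related work and conclusions.

## 2. SUPERVISED CLASS RATIO ESTIMATION

### 2.1 Problem statement

There are $c\ge2$ classes, and $\Delta_c$ is the probability simplex in $\mathbb R^c$. We observe training sets $\mathcal S_1,\dots,\mathcal S_M$ of sizes $n_1,\dots,n_M$, their label proportions $\hat\rho_1,\dots,\hat\rho_M$, and an unlabeled set $U$ of size $n_u$. Write $\rho_i=\mathbb E\hat\rho_i$. The target $\rho_u$ is the vector of expected label proportions of $U$.

The underlying pairs $(\mathbf x,y)$ are independent, and all have the same class conditional law $P(\mathbf x|y)$. This covers both i.i.d. sampling within each set and sampling with fixed class counts. Remark 1 allows dependence between sets.

In [6] the affine hull of the $\hat\rho_i$ is assumed to contain $\Delta_c$. We use only the consequence $M\ge c$.

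### 2.2 Existing model and bound

Let $\Phi$ be the feature map of a normalized kernel. Thus $\Phi$ takes values in a real separable Hilbert space and $\|\Phi(\mathbf x)\|\le1$. Let $\hat\Phi_i$ and $\hat a$ be the averages of $\Phi$ over $\mathcal S_i$ and $U$. Put

$$\hat A=[\hat\Phi_1,\dots,\hat\Phi_M],\qquad \hat{\mathcal P}=[\hat\rho_1,\dots,\hat\rho_M],$$

and let $\bar A,\mathcal P,\bar a$ be the expectations of $\hat A,\hat{\mathcal P},\hat a$. The estimator of [6] is

$$\hat\alpha=\arg\min_{\beta\in\mathbb R^M}\|\hat A\beta-\hat a\|,\qquad \hat\rho_u=\mathrm{Proj}_{\Delta_c}(\hat{\mathcal P}\hat\alpha).$$

Its error is expressed through the extreme singular values

$$s=\mathrm{minsing}(\bar A),\qquad Q=\frac{\mathrm{maxsing}(\hat{\mathcal P})}{\mathrm{minsing}(\hat A)}.$$

All bounds are read as $+\infty$ when a denominator vanishes. We may therefore assume $s>0$ and, as in [6], consider only samples for which $\hat A$ has full column rank. Define

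$$R=\frac{1+Q}{s}\sqrt{\sum_{i=1}^M\frac1{n_i}}+\frac{Q}{\sqrt{n_u}},\qquad \ell=\ln\frac{2(2M+1)}{\delta}.$$

The confidence term of [6] is $\mathcal C_\delta(m)=(2+\sqrt{\ell/2})/\sqrt m$. Hence Theorem 1 of [6] asserts that, with probability at least $1-\delta$,

$$\|\hat\rho_u-\rho_u\|\le\big(2+\sqrt{\ell/2}\,\big)R. \tag{1}$$

Section 3 shows that (1) fails for very small $\delta$. Changing one of $m$ unit vectors can move their average by $2/m$, whereas the term $\sqrt{\ell/(2m)}$ corresponds to a move of $1/m$. With this repaired, the statement becomes

$$\|\hat\rho_u-\rho_u\|\le\big(2+\sqrt{2\ell}\,\big)R. \tag{2}$$

### 2.3 Main results

**THEOREM 1.** *Let $0<\delta<1$, $\kappa=\sqrt{2\ln(4/\delta)}$ and $n=\min_{1\le i\le M} n_i$. With probability at least $1-\delta$,*

$$\|\hat\rho_u-\rho_u\|\le\kappa\left(\frac1{s\sqrt n}+Q\sqrt{\frac1{s^2n}+\frac1{n_u}}\right)\le\kappa R. \tag{3}$$

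We first read off (1) and (2), and then give the proof.

#### 2.3.1 Properties of the bound

*The corrected bound (2) holds for every $\delta$.* Indeed $\kappa\le\sqrt{2\ell}$, so even the additive constant 2 is unnecessary.

*The printed bound (1) holds for every $\delta\ge10^{-3}$.* In this range $L=\ln(4/\delta)<8.3$, and $M\ge2$ gives $\ell>L+0.9$. The function $\sqrt{2L}-\sqrt{(L+0.9)/2}$ increases with $L$, so

$$\kappa-\sqrt{\ell/2}<\sqrt{16.6}-\sqrt{4.6}<4.1-2.1=2.$$

*The printed bound (1) holds for every $\delta$ if $M\ge4$ and $n_1=\dots=n_M\le n_u$.* Put $w=1/(s\sqrt n)$ and $w_u=1/\sqrt{n_u}$. Since $s\le1$, we have $w_u\le w$, and so $\sqrt{w^2+w_u^2}\le w+w_u/2$. Also $R\ge2(1+Q)w+Qw_u$. The middle term of (3) is therefore at most $\kappa R/2\le\sqrt{\ell/2}\,R$.

#### 2.3.2 Proof of Theorem 1

Let $G$ have columns $\mathbb E[\Phi(\mathbf x)\mid y]$, $y=1,\dots,c$. Then $\bar A=G\mathcal P$ and $\bar a=G\rho_u$. Since $s>0$, the $c\times M$ matrix $\mathcal P$ is injective, and since $M\ge c$, it is invertible. The deterministic vector $\alpha=\mathcal P^{-1}\rho_u$ satisfies

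$$\mathcal P\alpha=\rho_u,\qquad \bar A\alpha=\bar a,\qquad \|\alpha\|\le\|\bar a\|/s\le1/s. \tag{4}$$

Consequently the two vectors

$$V=\hat{\mathcal P}\alpha-\rho_u,\qquad W=\hat a-\hat A\alpha$$

have mean zero.

By definition, $\hat A\hat\alpha$ is the orthogonal projection of $\hat a$ onto the range of $\hat A$. So $\hat A(\hat\alpha-\alpha)$ is the projection of $W$, which gives $\|\hat\alpha-\alpha\|\le\|W\|/\mathrm{minsing}(\hat A)$. Projecting onto $\Delta_c$ does not increase the distance to $\rho_u$, and therefore

$$\|\hat\rho_u-\rho_u\|\le\|V+\hat{\mathcal P}(\hat\alpha-\alpha)\|\le\|V\|+Q\|W\|. \tag{5}$$

One lemma bounds both terms.

**LEMMA 1.** *Let $Y_1,\dots,Y_N$ be independent random vectors in a real separable Hilbert space. Suppose $\|Y_k\|\le b_k$ and $\sum_k b_k^2\le\sigma^2$ for constants $b_k\ge 0$ and $\sigma>0$. Then $T=\sum_k(Y_k-\mathbb EY_k)$ satisfies, for all $\lambda,t>0$,*

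$$\mathbb E\cosh(\lambda\|T\|)\le e^{\lambda^2\sigma^2/2},\qquad \Pr[\|T\|>t\sigma]\le2e^{-t^2/2}.$$

PROOF. Consider one random vector $Y$ with $\|Y\|\le b$, and a fixed vector $z=rv$ with $r\ge0$ and $\|v\|=1$. Round $\langle v,Y\rangle\in[-b,b]$ at random to $\xi\in\{-b,b\}$, so that $\mathbb E[\xi\mid Y]=\langle v,Y\rangle$. Then

$$\|z+Y\|^2\le r^2+2r\langle v,Y\rangle+b^2=\mathbb E[(r+\xi)^2\mid Y].$$

The function $\cosh\sqrt x=\sum_j x^j/(2j)!$ is increasing and convex on $[0,\infty)$. Hence

$$\mathbb E\cosh\|z+Y\|\le\mathbb E\cosh(r+\xi)\le e^{b^2/2}\cosh(r+\mathbb E\xi)\le e^{b^2/2}\cosh\|z+\mathbb EY\|. \tag{6}$$

The first step is Jensen's inequality. The second is Hoeffding's lemma $\mathbb Ee^{\pm\xi}\le e^{\pm\mathbb E\xi+b^2/2}$. (It holds because the second derivative of $h\mapsto\ln\mathbb Ee^{h\xi}$ is the variance of a variable with values $\pm b$, and so is at most $b^2$.) The third step uses $r+\mathbb E\xi=\langle v,z+\mathbb EY\rangle$.

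Apply (6) to each $\lambda Y_k$ in turn, conditionally on the other vectors. Each application removes one summand of $T$ at the cost of a factor $e^{\lambda^2b_k^2/2}$, which proves the first claim. Markov's inequality with $\lambda=t/\sigma$ then bounds the tail by $e^{t^2/2}/\cosh(t^2)\le2e^{-t^2/2}$. □

Let $e_y$ denote the $y$th coordinate vector of $\mathbb R^c$. Each pair $(\mathbf x,y)$ in $\mathcal S_i$ contributes $\alpha_ie_y/n_i$ to $\hat{\mathcal P}\alpha$ and $-\alpha_i\Phi(\mathbf x)/n_i$ to $W$. Each $\mathbf x\in U$ contributes $\Phi(\mathbf x)/n_u$ to $W$. By (4), $\sum_i\alpha_i^2/n_i\le1/(s^2n)$. Lemma 1 with $t=\kappa$ thus shows that each of

$$\|V\|\le\frac{\kappa}{s\sqrt n},\qquad \|W\|\le\kappa\sqrt{\frac1{s^2n}+\frac1{n_u}}$$

fails with probability at most $\delta/2$. Substituting into (5) gives the first inequality of (3). The second follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $1/n\le\sum_i1/n_i$. □

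#### 2.3.3 Variants of the assumptions

The assumptions of [6] can be read more broadly in two ways, and the proof covers both.

*Remark 1 (dependent sets).* The bound $\kappa R$, and with it the first two conclusions of Section 2.3.1, needs independence only within each set. Write $W=\sum_jT_j$ with one centered sum per set. The scale of $T_j$ in Lemma 1 is $\sigma_j=|\alpha_j|/\sqrt{n_j}$ for a training set and $1/\sqrt{n_u}$ for $U$. Drop the terms with $\sigma_j=0$ and put $\sigma=\sum_j\sigma_j$. By convexity,

$$\mathbb E\cosh(\lambda\|W\|)\le\sum_j\frac{\sigma_j}{\sigma}\,\mathbb E\cosh\Big(\frac{\lambda\sigma}{\sigma_j}\|T_j\|\Big)\le e^{\lambda^2\sigma^2/2}.$$

The tail bound follows as before, and the same argument applies to $V$ without the term for $U$. Since $\sum_i|\alpha_i|/\sqrt{n_i}\le s^{-1}\sqrt{\sum_i1/n_i}$, inequality (5) gives the bound $\kappa R$.

*Remark 2 (more sets than classes).* If $M>c$, then $s=0$ and (1) is vacuous. One may instead take $s$ to be the least positive singular value of $\bar A$. In [6], $\rho_u$ is parameterized as an element of the range of $\mathcal P$. Moreover $G$ is injective there, because the kernel is universal and the class conditionals are linearly independent. The least-norm solution of $\mathcal P\alpha=\rho_u$ is then orthogonal to $\ker\mathcal P=\ker\bar A$. It satisfies (4), and the rest of the proof is unchanged.

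## 3. LIMITS ON THE CONFIDENCE TERM

This section shows that a correction to (1) is unavoidable.

**PROPOSITION 1.** *Let $Z$ be standard normal, and let $t>0$ satisfy $\Pr[|Z|>t]>\delta$. There is a problem with $c=M=2$, meeting the assumptions of [6], in which $\|\hat\rho_u-\rho_u\|>tR$ with probability greater than $\delta$.*

PROOF. Take instances $x\in\{-1,1\}$, a parameter $0<\theta\le1$, and

$$\Phi(x)=\frac{(\theta,x)}{\sqrt{1+\theta^2}},\qquad \mathbb E[x\mid y=1]=\theta,\qquad \mathbb E[x\mid y=2]=-\theta.$$

The two feature vectors are linearly independent unit vectors, so the kernel is normalized and universal. The class conditionals are also linearly independent. Draw $\mathcal S_i$ entirely from class $i$, so that $\hat{\mathcal P}=I$. The columns of $\bar A$ are orthogonal and have length $s=\theta\sqrt{2/(1+\theta^2)}$. Draw $U$ i.i.d. with $\rho_u=(\frac12,\frac12)$. Its instances are then uniform signs, and we write $\bar x$ for their average.

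Fix $n_u$ and let $n_1=n_2\to\infty$. Almost surely $\hat A\to\bar A$. Thus $\hat A$ eventually has full rank, $Q\to1/s$, and $\hat\alpha\to\frac12(1+\bar x/\theta,\,1-\bar x/\theta)$. It follows that

$$\frac{\|\hat\rho_u-\rho_u\|}{R}\longrightarrow\frac{\sqrt{n_u}\,\min(|\bar x|,\theta)}{\sqrt{1+\theta^2}}.$$

As $n_u\to\infty$, the right side converges in law to $|Z|/\sqrt{1+\theta^2}$. Choose $\theta$ so small that $\Pr[|Z|>t\sqrt{1+\theta^2}]>\delta$. Then take $n_u$ large, and finally $n_1=n_2$ large. □

Any valid factor in front of $R$ is therefore at least $(1-o(1))\sqrt{2\ln(1/\delta)}$ as $\delta\to0$. The factor $\kappa$ attains this.

For $M=2$, the factor $t=2+\sqrt{\ell/2}$ in (1) satisfies $\delta=10e^{-2(t-2)^2}$. The standard estimate $\Pr[|Z|>t]\ge\sqrt{2/\pi}\,\frac{t}{1+t^2}e^{-t^2/2}$ gives

$$\frac{\Pr[|Z|>t]}{\delta}\ge\frac{\sqrt{2/\pi}}{10}\,\frac{t}{1+t^2}\,e^{2(t-2)^2-t^2/2}.$$

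The right side exceeds $1.2$ at $t=4.83$. It increases from there, since its logarithmic derivative is at least $3t-8-1/t$. As $\delta\le10^{-6}$ implies $t>4.83$, the printed bound (1) has a counterexample for every $\delta\le10^{-6}$.

One counterexample can be checked without limits. Take $\theta=1$, so that $\hat A=\bar A$ and $s=Q=1$. Let $n_1=n_2=10^8$, $n_u=400$ and $\delta=2^{-400}$. The right side of (1) is less than $14\times0.0503<0.705$. With probability $2\delta$ all test instances coincide, and the error is then $1/\sqrt2>0.707$.

## 4. RELATED WORK

The estimator, the condition number $Q$, the bound $\|\alpha\|\le1/s$ and the split into a label error and a parameter error all come from [6]. We know of no later proof of that theorem.

For instance-labeled training data, the analogous estimator was analyzed in [5]. Dussap, Blanchard and Chérief-Abdellatif [1] sharpened that analysis, replacing a sum over classes by the smallest class size, much as (3) does for sets. Their estimator needs the empirical embedding of each class, which set-labeled data does not supply.

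Treating a weighted training-minus-test residual as a single sum goes back at least to the analysis of kernel mean matching by Gretton et al. [2]. Oliveira and Saporito [8] apply the scalar Hoeffding inequality to signed instance weights derived from label proportions, in order to calibrate prediction sets.

Lemma 1 is a variant of classical results, and we claim no priority for it. The potential $\cosh\|\cdot\|$ is the one used by Pinelis [9]. Reductions of vector martingales to low dimension appear in Kallenberg and Sztencel [7] and Hayes [3]. The comparison with a two-valued variable is Hoeffding's [4].

The form of the lemma matters for recovering (1), since it bounds the summands before they are centered. Centering first and using $\|Y_k-\mathbb EY_k\|\le2b_k$ would double $\kappa$. The usual argument through McDiarmid's inequality (see [11]) would replace $\kappa$ by $1+\sqrt{2\ln(2/\delta)}$. For $M=2$ this exceeds the factor in (1) already at $\delta=0.05$.

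## 5. CONCLUSION

The learning bound for class ratio estimation from set-labeled data follows from the projection inequality (5) and the one-step estimate (6). The resulting bound is stronger than the corrected theorem of [6] at every confidence level. The statement as printed is true for $\delta\ge10^{-3}$ and false in general for $\delta\le10^{-6}$. We have not determined where between these values it ceases to hold.
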